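# Stability and Generalization of Decentralized Minibatch SGD Beyond Step Size 2/β

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decentralized Minibatch Stochastic Gradient Descent (DM-SGD), each of $m$ workers draws $T$ batches of size $b$, with replacement, from its $n$ examples. For non-negative, convex and $\beta$-smooth losses, the known stability bounds require step sizes of at most $2/\beta$. Under the same assumptions, we extend these bounds to step sizes of order $1/(L+\beta/(bm_1)+\beta\min\{1,bT/n\})$. Here $L\le\beta$ is the smoothness of the population risk and $m_1$ is the effective degree of the network. The last term is the cost of drawing examples again. We prove that it is unavoidable: with larger steps, DM-SGD can diverge within a small fraction of one epoch. On regular networks and for $T\le n$, we deduce that the worst-case noiseless risk with the best constant step size and batch size has exact order $\min\{L,\ L/T+\beta/\sqrt{m_1nT}+\beta/n\}$, once $T$ exceeds a multiple of the mixing time plus a logarithmic term. Steps of at most $2/\beta$ cannot beat order $\min\{L,\beta/T\}$.

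## Introduction

Decentralized Stochastic Gradient Descent (D-SGD) trains a model without a server. Each worker takes a gradient step on its own data and then averages its model with those of its neighbors (Lian et al. 2017). In the minibatch version, DM-SGD, the local gradients are less noisy, and the usual way to profit from this is to increase the step size.

Stability theory does not yet cover this use of minibatches. Wang and Chen (2024) gave on-average stability and excess risk bounds for DM-SGD without a Lipschitz assumption. Their convex theorem requires $\eta_t\le2/\beta$ for every batch size, where $\beta$ bounds the curvature of a single loss. Lei, Sun, and Liu (2023) work under the same restriction for centralized minibatch SGD (M-SGD), and observe that their low-noise bound gains nothing from larger batches.

The population risk is often much smoother than a single loss. With fresh examples at every step, this permits a step size that grows linearly with the batch. DM-SGD, however, returns to examples on which its iterates already depend.

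**Questions**

*How large can the step size of DM-SGD be before stability is lost? How much do the batch size and the network then improve the excess risk?*

### Contributions

- **Stability and excess risk at larger step sizes.** We prove the $\ell_1$ bound of Wang and Chen (2024), and a sharper $\ell_2$ bound, on a range of step sizes that always contains theirs and can be polynomially larger (Theorem 1). This gives excess risk rates that no step size below $2/\beta$ attains (Theorem 2).

- **Matching lower bounds.** We construct smooth convex problems on which resampling makes DM-SGD diverge (Theorem 3), and determine the optimally tuned noiseless risk up to constants (Theorem 4). For $T\le n$, the rate depends on a regular network only through its degree.

- **Linear models.** For these models the cost of resampling is absent, up to a logarithmic term, so large steps remain available for a full epoch (Corollary 1).

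## Related Work

We review convergence results first and generalization results second.

### Decentralized and Distributed Learning

Step sizes that depend on both the individual and the average smoothness are standard in optimization (Ma, Bassily, and Belkin 2018; Gower et al. 2019). Vogels, Hendrikx, and Jaggi (2023) showed that gossip also permits larger steps. We borrow their effective number of neighbors and the associated weighted norm. Takezawa, Koloskova, and Stich (2026) express convergence rates through a spectral sum that is the averaged form of our $\Gamma$.

These results assume smoothness of the objective from which gradients are sampled. For DM-SGD that objective is the empirical risk, whose smoothness can be of order $\beta$ however smooth the population risk is.

### Stability and Generalization

Hardt, Recht, and Singer (2016) proved that SGD is stable, and Lei and Ying (2020) removed their Lipschitz assumption. For D-SGD, Richards and Rebeschini (2020) and Le Bars et al. (2024) obtained graph-independent bounds for Lipschitz losses. Zeng and Lei (2025) obtained minimax and low-noise rates without Lipschitzness, and Wang et al. (2026) gave high-probability bounds. Yin et al. (2018) allow larger steps for M-SGD, provided that the sample has diverse gradients uniformly over all pairs of points. We impose no condition on the sample. Table 1 summarizes the comparison.

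| Reference | Algorithm | Step size | Lipschitz loss | Condition on sample |
|---|---|---|---|---|
| Yin et al. (2018) | M-SGD | can exceed $2/\beta$ | ✓ | ✓ |
| Lei, Sun, and Liu (2023) | M-SGD | $2/\beta$ | × | × |
| Le Bars et al. (2024) | D-SGD | at most $2/\beta$ | ✓ | × |
| Zeng and Lei (2025) | D-SGD | $O(1/\beta)$ | × | × |
| Wang and Chen (2024) | DM-SGD | $2/\beta$ | × | × |
| Theorem 1 | DM-SGD | $2/\beta_\tau$, see (2) | × | × |

Table 1: Requirements of stability bounds for smooth convex losses.

Our lower bound stores examples in the iterate and decodes them later. This technique comes from overfitting constructions for Lipschitz convex losses (Amir, Koren, and Livni 2021; Schliserman, Sherman, and Koren 2025; Vansover-Hager, Koren, and Livni 2025). The use of a coordinate on which the sample is atypical goes back to Shalev-Shwartz et al. (2010). Our losses are smooth and realizable, and the decoded coordinate exposes curvature that the population risk lacks.

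## Preliminaries

This section fixes the problem, the algorithm and the stability measure.

### Distributed Learning

Worker $j\in[m]$ holds $S_j=(Z_{j1},\dots,Z_{jn})$, and all examples in $S=(S_1,\dots,S_m)$ are i.i.d. For $w\in\mathbb R^d$, put
$$R(w)=\mathbb E\,\ell(w;Z),\qquad R_{S_j}(w)=\frac1n\sum_{l=1}^n\ell(w;Z_{jl}),\qquad R_S=\frac1m\sum_{j=1}^mR_{S_j}.$$

**Definition 1.** *(Mixing matrix) The matrix $W\in[0,1]^{m\times m}$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and has $\lambda:=\|W-P\|_{\rm op}<1$, where $P=\mathbf 1\mathbf 1^\top/m$. For $\tau\ge1$, let*
$$M_\tau=\big(\tau I-(\tau-1)W^2\big)^{-1},\qquad N_\tau=W^2M_\tau,$$
$$\frac1{m_\tau}=\max_j(N_\tau)_{jj},\qquad \Gamma=\max_j\sum_{s\ge1}(W^{2s}-P)_{jj}.$$
*Let $t_{\rm mix}$ be the least $s\ge1$ for which every entry of $W^s$ is at least $1/(2m)$. We call $W$ regular if its rows have equal Euclidean norms.*

Diagonalizing $W$ gives $P\preceq N_\tau\preceq M_\tau\preceq I$ and $N_\tau\preceq W^2$. Hence $1\le m_1\le m_\tau\le m$. If each worker averages uniformly over the same number of workers, that number is $m_1$. For the complete graph $W=P$, we have $m_\tau=m$, $\Gamma=0$ and $t_{\rm mix}=1$.

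### Decentralized Minibatch SGD

All workers start at a fixed point $w^1$. At step $t$, worker $k$ draws $b\le n$ indices $i_{t,k,1},\dots,i_{t,k,b}$ independently and uniformly from $[n]$. The update is
$$w_j^{t+1}=\sum_{k=1}^mW_{jk}\Big(w_k^t-\frac{\eta_t}{b}\sum_{l=1}^b\nabla\ell(w_k^t;Z_{k,i_{t,k,l}})\Big).\tag{1}$$
We write
$$\bar w^t=\frac1m\sum_jw_j^t,\qquad \hat w=\frac1T\sum_{t=1}^T\bar w^t,\qquad \hat R_t=\frac1m\sum_j\mathbb E R_{S_j}(w_j^t).$$

### Algorithmic Stability

We measure stability at the output of the algorithm, which is the final network mean.

**Definition 2.** *(On-average stability) Let $(k,i)$ be uniform on $[m]\times[n]$, independently of everything else. Form $S'$ from $S$ by replacing $Z_{ki}$ with a fresh example $Z'$. Primes denote the run on $S'$ with the same indices. For $p=1,2$, put*
$$\epsilon_p=\big(\mathbb E\|\bar w^{T+1}-\bar w'^{\,T+1}\|^p\big)^{1/p}.$$

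**Lemma 1.** *(Lei and Ying 2020, Theorem 2, with its free parameter optimized) For non-negative $\beta$-smooth losses,*
$$\mathbb E[R(\bar w^{T+1})-R_S(\bar w^{T+1})]\le\epsilon_2\sqrt{2\beta\,\mathbb ER_S(\bar w^{T+1})}+\tfrac\beta2\epsilon_2^2.$$

## Main Results

The following assumption is in force throughout. Proofs are in the *Supplementary Material* below.

**Assumption 1.** *Every $\ell(\cdot;z)$ is non-negative, convex and $\beta$-smooth. The risk $R$ is finite and $L$-smooth, with $0<L\le\beta$.*

The choice $L=\beta$ is always valid, so introducing $L$ excludes no problem. Define
$$r=\min\Big\{1,\frac{bT}n\Big\},\qquad\Lambda=L+(\beta-L)r,\qquad\beta_\tau=\tau\Lambda+\frac{\beta-\Lambda}{bm_\tau}.\tag{2}$$
The number $r$ bounds the fraction of the data that the run touches.

### Convex Case

**Theorem 1.** *(Stability bounds) Let*
$$\Sigma_1=\frac{2\sqrt{2\beta}}{mn}\sum_{t=1}^T\eta_t\sqrt{\hat R_t},\qquad\Sigma_2=8\beta\sum_{t=1}^T\eta_t^2\hat R_t.$$

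*(a) If $\eta_t\le2/(\Lambda+(\beta-\Lambda)/b)$ for all $t$, then*
$$\epsilon_1\le\Sigma_1,\qquad\epsilon_2\le\Sigma_1+\sqrt{\frac{\Sigma_2}{m^2nb}}.$$

*(b) Fix $\tau\ge1$. If $\eta_t\le2/\beta_\tau$ for all $t$, then*
$$\epsilon_2\le\Sigma_1+\sqrt{\frac{\Sigma_2}{mn}\Big(\frac3{bm_\tau}+\frac\Gamma n\Big)}.$$

**Remark 1.** *Since $\beta_1\le\Lambda+(\beta-\Lambda)/b\le\beta$, both parts cover $\eta_t\le2/\beta$. The quantity $\Sigma_1$ is the $\ell_1$ bound of Wang and Chen (2024, Theorem 1), with the training risk taken at the local models. Their $\ell_2$ bound contains a factor $\lambda^2$, which cannot be correct on the complete graph, where it vanishes. Without that factor, their bound on $\epsilon_2^2$ has order $T\Sigma_2/(nb)$. Part (a) gives $2m^{-2}(T/n^2+1/(nb))\Sigma_2$.*

**Remark 2.** *The main observation is Lemma 2. The iterates are independent of the examples not yet drawn, so these examples contribute the population curvature $L$. Only the drawn fraction can contribute curvature $\beta$. Along the trajectory, each local empirical risk therefore behaves in expectation like a $\Lambda$-smooth function.*

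Now suppose that $R$ has a minimizer $w^\star$ with $\|w^1-w^\star\|\le D$. Put $\sigma^2=\mathbb E\|\nabla\ell(w^\star;Z)\|^2$, which is at most $2\beta R(w^\star)$.

**Theorem 2.** *(Excess risk bounds) Fix $\tau\ge1$ and let $\nu=\frac1{bm_\tau}+\frac T{nm_T}$. If $\eta_t=\eta\le\frac1{16(\tau\Lambda+\beta\nu)}$, then*
$$\mathbb ER(\hat w)-R(w^\star)\le\frac1{mT}\sum_{t=1}^T\sum_{j=1}^m\mathbb E[R(w_j^t)-R(w^\star)]\le\frac{7D^2}{\eta T}+66\,\eta\nu\sigma^2.\tag{3}$$
*If moreover $R(w^\star)=0$, then $\epsilon_2\le(1+\sqrt{3+\Gamma})D/\sqrt{mn}$.*

**Remark 3.** *Take $\eta$ to be the smaller of its upper limit and $D/(\sigma\sqrt{\nu T})$. On the complete graph, with $\tau=1$, the excess risk is then*
$$O\Big(\frac{(L+\beta r)D^2}T+\frac{\beta D^2}{mnr}+\frac{\sigma D}{\sqrt{mnr}}\Big).$$

### Lower Bounds

Let $C_0$ be a sufficiently large absolute constant. In this subsection the step size is constant and
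$$T\ge C_0\big(t_{\rm mix}+\log(2mn\beta/L)\big).\tag{4}$$

**Theorem 3.** *(Instability from resampling) Assume (4), and let $\omega=\min_j(W^2)_{jj}$. Suppose that*
$$\eta\beta\max\big\{r,\sqrt{\omega r/b}\big\}\ge200.$$
*Then some problem satisfying Assumption 1, with $R(w^\star)=0$ and $\|w^1-w^\star\|=D$, has*
$$\epsilon_2^2\ge2^TD^2,\qquad\mathbb ER(\hat w)\ge2^T\beta D^2.$$

**Remark 4.** *If $bm_1r\ge1$, then $\beta_1\le L+2\beta r$. When $\eta L\ge3$, the loss $\frac L2(w-z)^2$ with random signs $z$ is already exponentially unstable. So for such batches, the step size range of Theorem 1(b) is sharp up to an absolute constant on every network satisfying (4).*

Let $\mathcal R(\eta,b)$ be the supremum of $\mathbb ER(\hat w)$ over all problems, in any dimension, that satisfy Assumption 1, $R(w^\star)=0$ and $\|w^1-w^\star\|\le D$. The symbol $\asymp$ hides absolute constants.

**Theorem 4.** *(Exact noiseless rates) Assume (4).*

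*(a) On the complete graph, for every $b\le n$,*
$$\inf_{\eta\ge0}\mathcal R(\eta,b)\asymp D^2\min\Big\{L,\ \frac{L+\beta r}T+\frac\beta{mnr}\Big\}.$$

*(b) For every regular $W$ and $T\le n$,*
$$\inf_{\eta\ge0,\ b\le n}\mathcal R(\eta,b)\asymp D^2\min\Big\{L,\ \frac LT+\frac\beta{\sqrt{m_1nT}}+\frac\beta n\Big\}.$$
*This order is attained at $b=\lceil\sqrt{n/(m_1T)}\,\rceil$.*

**Remark 5.** *For $\eta\le2/\beta$, inequality (12) below gives $\mathcal R(\eta,b)\ge\frac{D^2}8\min\{L,\frac\beta{4T}\}$. No analysis in the earlier range can therefore give the rates of Theorem 4. For example, with $T=\sqrt n$ and $L=\beta n^{-1/4}$, the rate improves from $n^{-1/2}$ to $n^{-3/4}$. At $T=n$ and $L=\beta$, part (b) gives order $1/n$ even for the best batch size. Hence the factor $1/b$ in Remark 7 of Wang and Chen (2024) cannot hold uniformly over this class.*

**Remark 6.** *On the complete graph with disjoint batches, the usual analysis of SGD gives noiseless risk at most $D^2(L+\beta/(mb))/T$. Take $L=\beta/(mb)$ and $T=n/b\ge mb$. One pass then achieves $2\beta D^2/(mn)$, whereas Theorem 4(a) gives order $\beta bD^2/n$. Sampling with replacement thus loses a factor of order $mb$ with the same number of gradients.*

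## Extension to Linear Models

The construction behind Theorem 3 is not available for linear prediction. Let $\ell(w;(x,y))=\varphi(\langle w,x\rangle,y)$, where $\varphi$ is non-negative, and convex and $1$-smooth in its first argument. Assume $\|x\|^2\le\beta$ and $\|\mathbb Exx^\top\|_{\rm op}\le L$.

**Corollary 1.** *For $\delta\in(0,1)$, let $\Lambda_\delta=e^2L+\beta(1+\log(md/\delta))/n$. There is a set $\mathcal E$ of training sets, with probability at least $1-\delta$, for which the following holds. If $\eta\le1/(16(\tau\Lambda_\delta+\beta\nu))$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(S)\,(R(\hat w)-R(w^\star))\big]\le\frac{7D^2}{\eta T}+66\,\eta\nu\sigma^2.$$

**Remark 7.** *On the complete graph with $R(w^\star)=0$ and $mb\le\beta/\Lambda_\delta$, this bound is $O(\beta D^2/(mn))$ after $\lceil n/b\rceil$ steps. The speedup is linear in both $m$ and $b$.*

## Conclusion

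We extended the convex stability and excess risk bounds for DM-SGD beyond step size $2/\beta$. The admissible step depends on the fraction of the data already drawn, and the resulting noiseless rates are tight in the settings of Theorem 4.

Our lower bounds hold in expectation, concern constant step sizes, and use exponentially many dimensions. General schedules and moderate dimensions remain open.

## Supplementary Material

### A. Notation and Lemmas

We use two standard facts about a $\beta$-smooth function $f$ on $\mathbb R^d$:

- If $f\ge0$, then $\|\nabla f\|^2\le2\beta f$ (self-bounding).
- If $f$ is convex, then $\|\nabla f(w)-\nabla f(u)\|^2\le\beta\langle\nabla f(w)-\nabla f(u),w-u\rangle$ (co-coercivity).

Self-bounding, smoothness and $R(w^1)<\infty$ make all second moments below finite. For $X,Y\in\mathbb R^{m\times d}$ and $A\succeq0$, write $\langle X,Y\rangle_A=\operatorname{tr}(X^\top AY)$ and $\|X\|_A^2=\langle X,X\rangle_A$. We omit the subscript when $A=I$.

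Let $\Delta^t$ have rows $w_j^t-w_j'^{\,t}$. The indices on which $S_j$ and $S'_j$ agree by construction are $J_j=[n]$ for $j\ne k$, and $J_k=[n]\setminus\{i\}$. Put
$$g_t=\nabla\ell(w_k^t;Z_{ki})-\nabla\ell(w_k'^{\,t};Z'),\qquad s_t^2=\mathbb E\|\nabla\ell(w_k^t;Z_{ki})\|^2.$$
Since $(S,k,i)$ and $(S',k,i)$ have the same law,
$$\mathbb E\|g_t\|^2\le4s_t^2\le8\beta\hat R_t.\tag{5}$$

**Lemma 2.** *Let $\mathbb E_I$ denote expectation given $(k,i)$ and all sampled indices. Fix $t\le T$ and a worker $j$. Let $(u,J)$ be $(w_j'^{\,t},J_j)$ or $(w^\star,[n])$, and put $d_l=\nabla\ell(w_j^t;Z_{jl})-\nabla\ell(u;Z_{jl})$. Then*
$$\mathbb E_I\Big\|\sum_{l\in J}d_l\Big\|^2\le c\ \mathbb E_I\Big\langle\sum_{l\in J}d_l,\ w_j^t-u\Big\rangle,$$
*where $c=|J|L+(\beta-L)\min\{|J|,\,bT-b+1\}$. Moreover $c\le n\Lambda$, and $c\le|J|\Lambda$ if $b\ge2$.*

*Proof.* Let $J'$ consist of the indices in $J$ that worker $j$ drew before step $t$, so $|J'|\le bT-b$. Let $J''=J\setminus J'$. Let $q',q''\ge0$ be the sums of $\mathbb E_I\langle d_l,w_j^t-u\rangle$ over $J'$ and $J''$.

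Cauchy–Schwarz and co-coercivity give $\mathbb E_I\|\sum_{J'}d_l\|^2\le c'q'$ with $c'=|J'|\beta$.

The examples indexed by $J''$ are i.i.d. and independent of $(w_j^t,u)$. For distinct $l,l'\in J''$, co-coercivity of $R$ therefore gives
$$\mathbb E_I\langle d_l,d_{l'}\rangle=\mathbb E_I\|\nabla R(w_j^t)-\nabla R(u)\|^2\le L\,\mathbb E_I\langle d_l,w_j^t-u\rangle.$$
The diagonal terms satisfy the same upper bound with $\beta$ in place of $L$. Thus $\mathbb E_I\|\sum_{J''}d_l\|^2\le c''q''$, where $c''=\beta+(|J''|-1)L$, or $c''=0$ if $J''$ is empty.

By Minkowski and Cauchy–Schwarz, the full second moment is at most
$$\big(\sqrt{c'q'}+\sqrt{c''q''}\big)^2\le(c'+c'')(q'+q'')\le c\,(q'+q'').$$
The bound $c\le n\Lambda$ follows from (2). The bound $c\le|J|\Lambda$ is clear if $r=1$. If $r<1$ and $b\ge2$, it follows from $bT-b+1\le bT-r=(n-1)r$. ∎

**Lemma 3.** *Write $M=M_\tau$, $N=N_\tau$ and $C=\frac1\tau(I-N)+\frac1TN$. Let $G=\sum_{s\ge1}(W^{2s}-P)$. For all $X,U,F\in\mathbb R^{m\times d}$,*
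$$\|W(X-U-(I-P)F)\|_M^2\le\|X\|_M^2-2\langle U,X\rangle+\tau\|U\|^2+\|F\|_G^2,\tag{6}$$
$$\|W(X-U-F)\|_M^2\le\big(1+\tfrac1{2T}\big)\|X\|_M^2-2\langle U,X\rangle+3\tau\|U\|^2-\tfrac14\|X\|_C^2+6T\|F\|_{N_T}^2.\tag{7}$$
*Each row of $X$ satisfies $\|X_j\|^2\le(\tau+T/m_T)\|X\|_C^2$.*

*Proof.* All the $m\times m$ matrices here commute, and $\|WY\|_M=\|Y\|_N$. Put $V=X-\tau U$. Expanding the squares and using $\tau M=I+(\tau-1)N$ gives
$$\|X-U\|_N^2=\|X\|_M^2-2\langle U,X\rangle+\tau\|U\|^2-(\tau-1)\|U\|_N^2-\tfrac1\tau\|V\|_{I-N}^2.\tag{8}$$

For (6), let $F_0=(I-P)F$ and take inverses on $\mathbf 1^\perp$. Since $X-U=V+(\tau-1)U$, Young's inequality gives
$$\|F_0\|_N^2-2\langle F_0,X-U\rangle_N\le(\tau-1)\|U\|_N^2+\tfrac1\tau\|V\|_{I-N}^2+\tau\|F_0\|^2_{N+N^2(I-N)^{-1}}.$$
Because $I-N=\tau(I-W^2)M$, we have $\tau N(I-N)^{-1}=W^2(I-W^2)^{-1}=G$ on $\mathbf 1^\perp$. The last term is therefore $\|F\|_G^2$. Adding (8) proves (6).

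For (7), note that
$$\tau\|U\|^2+\tfrac1\tau\|V\|_{I-N}^2\ge\tfrac1{2\tau}\|X\|_{I-N}^2\ge\tfrac12\|X\|_C^2-\tfrac1{2T}\|X\|_M^2.$$
Also $C=\frac1TMM_T^{-1}$, so $NC^{-1}N=TN_TN\preceq TN_T$. Moreover $N\preceq W^2\preceq TN_T$. Hence
$$\|F\|_N^2-2\langle F,X-U\rangle_N\le\tfrac14\|X\|_C^2+4\|F\|^2_{NC^{-1}N}+\|U\|^2+2\|F\|_N^2,$$
and the terms in $F$ on the right sum to at most $6T\|F\|_{N_T}^2$. Combining these bounds with (8) proves (7).

Finally, $C^{-1}=\tau(I-N_T)+TN_T\preceq\tau I+TN_T$, and $\|X_j\|^2\le(C^{-1})_{jj}\|X\|_C^2$ by Cauchy–Schwarz. ∎

### B. Proof of Theorem 1

**Part (a).** We sum norms over workers as Richards and Rebeschini (2020) do, and split binomial counts into mean and fluctuation as Lei, Sun, and Liu (2023) do.

Let $\alpha_t$ count the draws of index $i$ by worker $k$ at step $t$. Let $\mathcal H$ be generated by $(k,i,\alpha_1,\dots,\alpha_T)$, and put
$$a_j^t=\mathbb E[\|\Delta_j^t\|^2\mid\mathcal H]^{1/2},\qquad\gamma_t=\mathbb E[\|g_t\|^2\mid\mathcal H]^{1/2}.$$
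Given $\mathcal H$, worker $j$ makes a known number $b'\le b$ of independent uniform draws from $J_j$ at step $t$. Let $Y$ be the sum of the corresponding gradient differences $d_l$, and let $q=\mathbb E[\langle Y,\Delta_j^t\rangle\mid\mathcal H]\ge0$.

Co-coercivity bounds the diagonal terms of $\|Y\|^2$. Cross terms occur only if $b\ge2$, and Lemma 2 bounds them. Together these give
$$\mathbb E[\|Y\|^2\mid\mathcal H]\le(\beta+(b-1)\Lambda)\,q.$$
By the step size condition, $\mathbb E[\|\Delta_j^t-\eta_tY/b\|^2\mid\mathcal H]\le(a_j^t)^2$.

Minkowski's inequality and the unit column sums of $W$ now give $\sum_ja_j^{t+1}\le\sum_ja_j^t+\eta_t\gamma_t\alpha_t/b$. Therefore
$$\mathbb E\big[\|\bar w^{T+1}-\bar w'^{\,T+1}\|^2\mid\mathcal H\big]^{1/2}\le\frac1{mn}\sum_t\eta_t\gamma_t+\frac1m\sum_t\eta_t\gamma_t\Big(\frac{\alpha_t}b-\frac1n\Big).$$
The variable $\gamma_t$ depends only on $(k,i,\alpha_1,\dots,\alpha_{t-1})$. Independently of these, $\alpha_t/b$ has mean $1/n$ and variance at most $1/(nb)$. By (5), the second term on the right has mean zero and second moment at most $\Sigma_2/(m^2nb)$, while the first has $L^2$ norm at most $\Sigma_1$. Taking the expectation and the $L^2$ norm proves the two claims.

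**Part (b).** Write
$$\Delta^{t+1}=W\big(\Delta^t-\eta_t(h^t+f^t+\xi^t)\big).\tag{9}$$
Row $j$ of $h^t$ is $\frac1n\sum_{l\in J_j}d_l$. The only non-zero row of $f^t$ is row $k$, which equals $g_t/n$. The remainder $\xi^t$ is sampling noise. Its rows are independent and centered given the data, $(k,i)$ and the earlier indices, so $\mathbb E\|W\xi^t\|_M^2\le\mathbb E\|\xi^t\|^2/m_\tau$.

Let $q_t=\mathbb E\langle h^t,\Delta^t\rangle\ge0$. Lemma 2 and co-coercivity give
$$\mathbb E\|h^t\|^2\le\Lambda q_t,\qquad b\,\mathbb E\|\xi^t\|^2\le\beta q_t+\tfrac1n\mathbb E\|g_t\|^2-\mathbb E\|h^t+f^t\|^2.\tag{10}$$
Jensen's inequality and the argument for (5) give $\mathbb E\|h_k^t\|^2\le4s_t^2$. Since $\|h^t+f^t\|^2\ge\|h^t\|^2-\frac2n\|h_k^t\|\|g_t\|$, it follows that
$$b\,\mathbb E\|\xi^t\|^2\le\beta q_t-\mathbb E\|h^t\|^2+12s_t^2/n.$$

Put $y_t^2=\mathbb E\|\Delta^t\|_M^2$ and $c_t=\frac{4\eta_t^2s_t^2}n\big(\frac3{bm_\tau}+\frac\Gamma n\big)$. Using (6) and $\tau\ge1/(bm_\tau)$, we obtain
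$$\mathbb E\|\Delta^{t+1}+\eta_tPf^t\|_M^2\le y_t^2-\eta_t(2-\eta_t\beta_\tau)q_t+c_t\le y_t^2+c_t.$$
Since $\|Pf^t\|_M=\|g_t\|/(n\sqrt m)$, this gives $y_{t+1}\le\sqrt{y_t^2+c_t}+2\eta_ts_t/(n\sqrt m)$. By induction from $y_1=0$,
$$y_{T+1}\le\Big(\sum_tc_t\Big)^{1/2}+\frac2{n\sqrt m}\sum_t\eta_ts_t.$$
Finally $M\succeq P$ implies $\epsilon_2\le y_{T+1}/\sqrt m$, and (5) completes the proof. ∎

### C. Proof of Theorem 2

Consider any sequence $X^t$ obeying a recursion of the form (9), with conditionally independent and centered noise rows. Suppose that $q_t=\mathbb E\langle h^t,X^t\rangle$ satisfies
$$\mathbb E\|h^t\|^2\le\Lambda q_t,\qquad\mathbb E\|\xi^t\|^2\le2\beta q_t/b+e_t.$$
The step size satisfies $\eta(3\tau\Lambda+2\beta/(bm_\tau))\le1$. With $E_t=6T\,\mathbb E\|f^t\|_{N_T}^2+e_t/m_\tau$, inequality (7) yields
$$\mathbb E\|X^{t+1}\|_M^2+\eta q_t+\tfrac14\mathbb E\|X^t\|_C^2\le\big(1+\tfrac1{2T}\big)\mathbb E\|X^t\|_M^2+\eta^2E_t.$$
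Multiply by $(1+\frac1{2T})^{T-t}$, sum over $t$, and use $(1+\frac1{2T})^T\le2$. This gives
$$\sum_{t=1}^T\Big(\eta q_t+\tfrac14\mathbb E\|X^t\|_C^2\Big)\le2\,\mathbb E\|X^1\|_M^2+2\eta^2\sum_{t=1}^TE_t.\tag{11}$$

**Step 1: training error.** Take
$$X_j^t=w_j^t-w^\star,\qquad f_j^t=\nabla R_{S_j}(w^\star),\qquad h_j^t=\nabla R_{S_j}(w_j^t)-f_j^t.$$
Lemma 2 gives the condition on $h^t$. Co-coercivity gives $ms_t^2\le2\beta q_t+2m\sigma^2$. Since $\mathbb E\|\xi^t\|^2\le ms_t^2/b$, we may take $e_t=2m\sigma^2/b$.

The rows of $f^t$ are independent and centered, so $\mathbb E\|f^t\|_{N_T}^2\le m\sigma^2/(nm_T)$. Thus $E_t\le6m\nu\sigma^2$. Also $\|X^1\|_M^2\le mD^2$. By (11),
$$Q:=\frac1{mT}\sum_tq_t\le\frac{2D^2}{\eta T}+12\eta\nu\sigma^2,\qquad\frac1T\sum_ts_t^2\le2(\beta Q+\sigma^2).$$

**Step 2: stability at the perturbed worker.** Take $X^t=\Delta^t$. By (5) and (10), we may use $e_t=4s_t^2/(nb)$, and then $E_t\le24\nu s_t^2/n$. So (11) gives
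$$\sum_t\mathbb E\|\Delta^t\|_C^2\le\frac{192\,\eta^2\nu}{n}\sum_ts_t^2.$$
Since $\Lambda\ge\beta/n$, we have $\eta\beta(\tau+T/m_T)/n\le\eta(\tau\Lambda+\beta\nu)\le1/16$. The row bound of Lemma 3 now yields
$$\frac\beta T\sum_t\mathbb E\|\Delta_k^t\|^2\le24\eta\nu(\beta Q+\sigma^2)\le\tfrac32Q+24\eta\nu\sigma^2.$$

**Step 3: population risk.** Define
$$\psi_z(w)=\ell(w;z)-\ell(w^\star;z)-\langle\nabla\ell(w^\star;z),w-w^\star\rangle.$$
This function is non-negative and $\beta$-smooth, and $\mathbb E\psi_Z=R-R(w^\star)$. Smoothness and self-bounding give
$$\psi_{Z_{ki}}(w_k'^{\,t})\le2\psi_{Z_{ki}}(w_k^t)+\beta\|\Delta_k^t\|^2.$$
The example $Z_{ki}$ is independent of the primed run, so the left side has mean $\frac1m\sum_j\mathbb ER(w_j^t)-R(w^\star)$. By convexity, $\mathbb E\psi_{Z_{ki}}(w_k^t)\le q_t/m$, with $q_t$ from Step 1.

Averaging over $t$ bounds the middle term of (3) by $\frac72Q+24\eta\nu\sigma^2$, which proves the second inequality. The first is Jensen's inequality.

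If $R(w^\star)=0$, then $\psi_Z=\ell(\cdot;Z)$ almost surely, so $\eta\sum_t\hat R_t\le2D^2$. The step size satisfies $16\eta\beta\le\min\{mn/T,\,bm_\tau,\,n\}$. Hence $\Sigma_1\le D/\sqrt{mn}$ by Cauchy–Schwarz, and $\Sigma_2\le D^2\min\{bm_\tau,n\}$. Theorem 1(b) gives the last claim. ∎

### D. Proof of Theorem 3

**The problem.** Put $\alpha=L/\beta$ and
$$K=\Big\lceil\frac{2m^2n^2}\alpha\Big\rceil,\quad t_1=\Big\lfloor\frac T4\Big\rfloor,\quad H=T+\frac1\alpha,\quad a=\frac1{4H},\quad\theta=\frac a{4mb},\quad\kappa=\frac{\alpha\theta}{8mn}.$$
By (4), $t_1\ge\max\{T/5,\,t_{\rm mix},\,2\log(2m),\,8\}$.

Let $Z$ be uniform on $[K]$, and let $\mathcal A$ be the family of subsets of $[K]$ with at most $mn$ elements. The parameter is $w=(c,y,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^K\times\mathbb R^{\mathcal A}$, and $w^1=0$. The coordinate $c$ will count steps, and $u$ will record the examples drawn. Define
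$$\phi_0=(H-c)_+,\qquad\phi_z=a\big(t_1-\tfrac12-c-u_z\big)_+,\qquad\phi_*=\kappa\big(\max_{A\in\mathcal A}\Phi_A\big)_+,$$
$$\Phi_A=c-y-2t_1+\tfrac12+\sum_{x\in A}(u_x-\theta)-v_A.$$

For each of these functions $\phi$, let $\tilde\phi(w)=\min_{w'}\{\phi(w')+\frac\alpha2\|w-w'\|^2\}$ be its Moreau envelope. The envelope is convex and $\alpha$-smooth, with $0\le\tilde\phi\le\phi$. It satisfies $\nabla\tilde\phi(w)=g$ if and only if $g\in\partial\phi(w-g/\alpha)$. In particular, $\nabla\tilde\phi(w)$ equals the slope $g$ of an affine piece whenever that piece is maximal at the shifted point $w-g/\alpha$.

Set
$$\ell(w;z)=\frac1\eta\big(\tilde\phi_0+\tilde\phi_z+\tilde\phi_*\big)(w)+\frac\beta4\sum_{A\ni z}v_A^2.$$
The hypothesis implies $\eta\beta\ge200$, so the first term is $L/2$-smooth. The second is $\beta/2$-smooth, and its mean has smoothness at most $\beta mn/(2K)\le L/2$. Thus Assumption 1 holds. Every loss vanishes at $w^\star=(H,H,0,0)$.

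**Recording the examples.** We claim that after $s\le2t_1$ steps, every worker has
$$c=s+a\min\{s,t_1\},\qquad y=0,\qquad v=0,\qquad u\ge0,\qquad\sum_xu_x=a\min\{s,t_1\}.$$
At such a point the quadratic term has zero gradient. The other gradients are as follows.

- Since $c+1/\alpha\le H$, the gradient of $\tilde\phi_0$ is $-e_c$.
- For $s<t_1$, the gradient of $\tilde\phi_z$ is $-a(e_c+e_{u_z})$, because its bracket at the shifted point is at least $\frac12-2at_1-2a/\alpha\ge0$. For $s\ge t_1$, the bracket is negative and the gradient is zero.
- For $s<2t_1$, every $\Phi_A$ is at most $-\frac12+2at_1\le0$, so the gradient of $\tilde\phi_*$ is zero.

Gossip preserves the stated relations, so the claim follows by induction.

**Decoding.** Let $A^*\in\mathcal A$ be the set of values drawn by any worker in the first $t_1$ steps. The smallest entry of $W^s$ is non-decreasing in $s$, and $t_1\ge t_{\rm mix}$. After $2t_1$ steps, every worker therefore has $u_x\ge a/(2mb)=2\theta$ for $x\in A^*$, and $u_x=0$ otherwise. Hence $\Phi_{A^*}\ge\frac12$, and $\Phi_{A^*}\ge\Phi_A+\theta$ for all $A\ne A^*$.

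Shifting by $-\kappa\nabla\Phi_{A^*}/\alpha$ changes each $\Phi_A$ by at most $(mn+3)\kappa/\alpha\le\theta/2$. So the gradient of $\tilde\phi_*$ is $\kappa\nabla\Phi_{A^*}$. After step $2t_1+1$, every worker has $v_{A^*}=\kappa$ and $v_A=0$ for $A\ne A^*$.

**A good event.** Consider three conditions:

1. The $mn+1$ values in $S$ and $Z'$ are distinct.
2. Every worker draws at least $\min\{bt_1,n\}/4$ distinct indices in the first $t_1$ steps.
3. Worker $k$ draws index $i$ in those steps.

The first has probability at least $1/2$, by a union bound. While a worker is below the target in the second, each draw is new with probability at least $3/4$. By Hoeffding's inequality, the second condition thus fails with probability at most $me^{-bt_1/2}\le1/2$. These two conditions are independent, and given both, the third has probability at least $1/n$. So all three hold with probability at least $1/(4n)$.

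Condition on the data, $(k,i)$ and the first $2t_1+1$ batches, and suppose that the three conditions hold. The fraction $p_j$ of $S_j$ lying in $A^*$ then satisfies $r/20\le p_j\le bt_1/n$.

Let $x^s,x'^s\in\mathbb R^m$ list the workers' coordinates $v_{A^*}$ in the two runs after $2t_1+1+s$ steps. The primed run decodes a set containing $Z'\notin A^*$. Hence $x^0=\kappa\mathbf 1$ and $x'^0=0$. Afterwards,
$$x^{s+1}=W\big((I-\Theta^s)x^s+\pi^s\big).$$
Here $\Theta^s$ is diagonal, and its $j$-th entry is $\eta\beta/2$ times the fraction of worker $j$'s batch that lies in $A^*$. The vector $\pi^s\in[0,\kappa]^m$ comes from $\tilde\phi_*$ and is determined by the current iterates. The primed run obeys a recursion of the same form, with $0\le\Theta'^s\le\Theta^s$. A bar denotes the mean over workers.

**Case 1: $\eta\beta r\ge200$.** Every diagonal entry of $\mathbb E\Theta^s$ is at least $5$. So $B=W(\mathbb E\Theta^s-I)$, which does not depend on $s$, is entrywise non-negative and satisfies $B\mathbf 1\ge4\cdot\mathbf 1$. Also $|W(\mathbb E\Theta'^s-I)|\le B$ entrywise.

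The current batches are independent of the current iterates, and $\sum_{l<s}B^l\mathbf 1\le\frac13B^s\mathbf 1$. Unrolling the recursions for the means gives, entrywise,
$$\big|\mathbb Ex^s-(-1)^s\kappa B^s\mathbf 1\big|\le\tfrac\kappa3B^s\mathbf 1,\qquad|\mathbb Ex'^s|\le\tfrac\kappa3B^s\mathbf 1.$$
Consequently,
$$|\mathbb E(\bar x^s-\bar x'^s)|\ge\tfrac13\kappa4^s,\qquad\Big|\mathbb E\sum_{l\le s}\bar x^l\Big|\ge\big(\tfrac23-\tfrac49\big)\kappa4^s.$$

**Case 2: $\eta\beta r<200\le\eta\beta\sqrt{\omega r/b}$.** Then $r<1$, so $p_j\le1/4$ and $np_j\ge bt_1/4\ge2$. Let $\zeta^s$ be either $x^s$ or $x^s-x'^s$.

One draw at worker $j$ contributes $-\frac{\eta\beta}{2b}\zeta_j^s$ to the local update with probability at least $p_j-1/n\ge r/40$. It contributes zero with probability at least $3/4$. Given the past, the local update therefore has variance at least
$$\frac{3\eta^2\beta^2r}{640\,b}(\zeta_j^s)^2\ge\frac{16}\omega(\zeta_j^s)^2.$$
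Workers sample independently, and each column of $W$ has squared norm at least $\omega$. Hence $\mathbb E\|\zeta^{s+1}\|^2\ge16\,\mathbb E\|\zeta^s\|^2$, and so $\mathbb E\|\zeta^s\|^2\ge m\kappa^216^s$. Moreover, the conditional variance of $\bar\zeta^{s}$ given the past is at least $16\|\zeta^{s-1}\|^2/m^2$. Adding earlier iterates does not change this variance.

**Conclusion.** In both cases, for $s\ge1$,
$$\mathbb E(\bar x^s-\bar x'^s)^2\ge\frac{\kappa^216^s}{25m},\qquad\mathbb E\Big(\sum_{l\le s}\bar x^l\Big)^2\ge\frac{\kappa^216^s}{25m}.$$
The iterates $w^T$ and $w^{T+1}$ correspond to $s\ge T/2-2$. Also $R(w)\ge\beta v_{A^*}^2/(4K)$ and $\|w^\star\|^2=2H^2$. Removing the conditioning gives
$$\min\Big\{\frac{\epsilon_2^2}{\|w^\star\|^2},\ \frac{\mathbb ER(\hat w)}{\beta\|w^\star\|^2}\Big\}\ge\frac{\kappa^2\,4^{T-4}}{800\,mnKT^2H^2}.$$
Since $b\le n$, the right side is at least $4^T$ divided by a fixed polynomial in $m,n,T$ and $\beta/L$. By (4), it is at least $2^T$.

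Finally, replace $\ell(w;z)$ by $\rho^2\ell(w/\rho;z)$ with $\rho=D/\|w^\star\|$. This preserves both smoothness constants and both ratios, and places the minimizer at distance $D$ from $w^1$. ∎

### E. Proofs of Theorem 4 and Corollary 1

**Upper bounds in Theorem 4.** The choice $\eta=0$ gives risk at most $LD^2/2$. Theorem 2, with $\tau=1$ and the largest allowed step, gives $112D^2(\Lambda+\beta\nu)/T$.

For (a), use $\Lambda\le L+\beta r$ and $\nu/T\le2/(mnr)$. For (b), the stated batch size gives
$$r\le\frac Tn+\sqrt{\frac T{m_1n}},\qquad\nu\le2\sqrt{\frac T{m_1n}}.$$

**Lower bounds in Theorem 4.** Take $w^1=0$ and $\ell=\frac\mu2(w-D)^2$, with $\mu=\min\{L,1/(2\eta T)\}$. Every iterate stays at most $D/2$, so
$$\mathcal R(\eta,b)\ge\frac{D^2}8\min\Big\{L,\frac1{2\eta T}\Big\}.\tag{12}$$

If $\eta L\ge3$, take $\mu=L$ instead. With $x=\eta L-1\ge2$ and $T\ge4$, we get $|\hat w-D|\ge D\frac{x^T-1}{(x+1)T}\ge D$. The risk is then at least $LD^2/2$.

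Let $\varrho=\max\{r,\sqrt{\omega r/b}\}$. If $\eta\beta\varrho\ge200$, Theorem 3 gives risk at least $LD^2$. In all remaining cases $1/\eta\ge\max\{L/3,\beta\varrho/200\}$, and we use (12). Thus, for every $\eta$ and $b$,
$$\mathcal R(\eta,b)\gtrsim D^2\min\{L,\ (L+\beta\varrho)/T\}.$$

In (b), we have $\omega=1/m_1$ and $T\le n$. Hence $\varrho\ge\max\{T/n,\sqrt{T/(m_1n)}\}$ for every $b$, which proves the claim.

In (a), $\varrho\ge r$ gives the first term of the rate. For the second, take $\ell=\frac\beta2z(w-D)^2$, where $z$ is Bernoulli with mean $p=\min\{L/\beta,1/(2mnr)\}$. The run touches at most $mnr$ examples. With probability at least $1/2$ they are all zero, in which case $\hat w=0$. The expected risk is therefore at least $\beta pD^2/4$. ∎

**Proof of Corollary 1.** We use the following consequence of the matrix Chernoff bound (Tropp 2012). For independent $d\times d$ matrices $0\preceq Y_l\preceq\beta I$ and $u\ge e^2\|\sum_l\mathbb EY_l\|_{\rm op}$,
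$$\Pr\Big(\Big\|\sum_lY_l\Big\|_{\rm op}\ge u\Big)\le d\,e^{-u/\beta}.$$

Let $\mathcal E$ be the set of training sets for which every matrix $\frac1n\sum_lx_{jl}x_{jl}^\top$ has norm at most $\Lambda_\delta-\beta/n$. By a union bound, it has probability at least $1-\delta$. Let $\chi(S)$ be the indicator that all these norms are at most $\Lambda_\delta$. Replacing one example raises a norm by at most $\beta/n$, so $\mathbf 1_{\mathcal E}(S')\le\chi(S)\chi(S')$.

When $\chi(S)=1$, every partial sum $\frac1n\sum_{l\in J}\ell(\cdot;Z_{jl})$ is convex and $\Lambda_\delta$-smooth. Its co-coercivity then replaces Lemma 2. We also have $\Lambda_\delta\ge\beta/n$, as Step 2 of Section C requires.

Now apply Step 1 to $\chi(S)X^t$ and Step 2 to $\chi(S)\chi(S')\Delta^t$, with $s_t^2=\mathbb E[\chi(S)\|\nabla\ell(w_k^t;Z_{ki})\|^2]$. The indicators depend only on the data. The recursions and the properties of the noise are therefore preserved, and both steps give the same bounds as before.

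In Step 3, multiply the pointwise inequality by $\mathbf 1_{\mathcal E}(S')$, which is independent of $Z_{ki}$. On the right side, bound this indicator by $\chi(S)\chi(S')$. Averaging over $t$ and applying Jensen's inequality proves the corollary. ∎
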